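# On Approximation of Max-Vertex-Cover at High Density

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Max-Vertex-Cover (MVC) problem we choose $k=\sigma n$ of the $n$ vertices of an edge-weighted graph so as to cover as much edge weight as possible. For $\sigma\ge 2/3$, the best previously proved ratio that we know of is $\max\{0.9401\ldots,\,2\sigma-\sigma^2\}$. We give a randomized semidefinite programming (SDP) algorithm that improves this ratio for every fixed $\sigma\in[2/3,1)$. It achieves $0.953$, $0.961$ and $0.971$ at $\sigma=0.7$, $0.75$ and $0.8$. With $p=1-\sigma$, a second randomized algorithm achieves
$$1-p^2+(C-o(1))\,p^4\ln^2(1/p)\quad\text{as }p\to0,\qquad C=4\min_{x>0}\frac{e^x-1}{x^2}=6.176\ldots.$$
Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that this expansion is optimal, including the constant $C$.

**Key words.** Max-vertex-cover, approximation algorithm, semidefinite programming, Unique Games Conjecture.

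## 1 Introduction

A set $S$ of vertices covers an edge if it contains at least one endpoint of the edge. Given a graph $G=(V,E)$ with $n$ vertices, non-negative edge weights $w_{ij}$ and an integer $k$, the MVC problem asks for $k$ vertices covering the largest total weight. A randomized algorithm has ratio $R$ if the expected weight it covers is always at least $R$ times the optimum. We study the achievable ratio as a function of $\sigma=k/n$, and write $p=1-\sigma$.

Ageev and Sviridenko [1] obtained the ratio $3/4$ by linear programming. Han, Ye, Zhang and Zhang [10] obtained SDP ratios that depend on $\sigma$, such as $0.8507$, $0.8612$ and $0.8989$ at $\sigma=0.7$, $0.8$ and $0.9$; see also [7, 9]. They also analyzed random selection, whose ratio $2\sigma-\sigma^2=1-p^2$ is larger at these densities.

The algorithm of Raghavendra and Tan [17] has ratio about $0.929$ for every $k$ [5, 14]. Austrin, Benabbas and Georgiou [3] reached $0.9401\ldots$ at $\sigma=1/2$ (see also [6]), and adding isolated vertices carries this to all $\sigma\ge1/2$. Filmus, Schwartz and Smal [8] extend that algorithm to $\sigma>1/2$ in their work on maximum coverage, but the analysis of the extension is numerical and rests on a conjecture. To our knowledge, the best proved ratio for $\sigma\ge2/3$ is $\max\{0.9401\ldots,1-p^2\}$.

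On the negative side, Austrin and Stanković [5], building on Austrin, Khot and Safra [4], proved an upper bound for each $\sigma$ under the Unique Games Conjecture (UGC) [12]. As $p\to0$, their bound is $1-p^2+(2+o(1))p^3\ln(1/p)$. A proof of the UGC has recently been announced [16]; we keep it as an explicit hypothesis.

We have two main results.

* For every fixed $\sigma\in[2/3,1)$ we obtain a ratio strictly larger than the previous one (Theorem 1 and Corollary 1). For instance, at $\sigma=3/4$ the ratio rises from $0.9401$ to $0.9616$, against a UGC upper bound of $0.9687$.
* We determine the best possible gain over random selection as $\sigma\to1$ (Theorem 4). It is $(C+o(1))p^4\ln^2(1/p)$. The algorithm is unconditional, and needs only the strengthened relaxation of [10]. The upper bound assumes the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and shows that the bound of [5] is not tight near $\sigma=1$.

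We do not determine the exact threshold at any fixed $\sigma$, and we claim no improvement for $\sigma<2/3$.

Throughout, the weights sum to $1$, and we work with the complement $T=V\setminus S$. Let $\ell(T)$ be the weight of the edges inside $T$. The optimum is
$$w^*=1-\ell^*,\qquad \ell^*=\min_{|T|=pn}\ell(T).$$
A uniformly random $T$ shows that $\ell^*\le p^2$. As usual, we ignore the arbitrarily small errors made in solving SDPs and sampling Gaussians.

## 2 SDP relaxation of MVC

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $y=\Phi(t)$ and $y'=\Phi(t')$, put $\Gamma_\rho(y,y')=\Pr\{\xi\le t,\ \xi'\le t'\}$, where $\xi,\xi'$ are jointly normal standard variables with correlation $\rho$. Write $\Gamma_\rho(y)=\Gamma_\rho(y,y)$. We use the classical formulas of Plackett and Mehler:
$$\frac{\partial\Gamma_\rho(y,y')}{\partial\rho}=\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{t^2-2\rho tt'+t'^2}{2(1-\rho^2)}\Big),\tag{1}$$
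$$\Gamma_\rho(y,y')=yy'+\sum_{m\ge1}\rho^ma_m(y)a_m(y'),\qquad a_m(y)=\frac{\varphi(t)H_{m-1}(t)}{\sqrt{m!}}.\tag{2}$$
Here $H_m$ is the monic Hermite polynomial for the weight $\varphi$. Since $\sum_m a_m(y)^2=y(1-y)$, the Cauchy–Schwarz inequality gives
$$|\Gamma_\rho(y,y')-yy'|\le|\rho|\sqrt{y(1-y)\,y'(1-y')}.\tag{3}$$

We relax the indicator of $i\in T$ to a vector $v_i$. With $Y_{ij}=\langle v_i,v_j\rangle$, the relaxation is
$$\text{(SDP)}\qquad\begin{aligned}\text{Minimize}\quad&\textstyle\sum_{i<j}w_{ij}Y_{ij}\\ \text{subject to}\quad&\|v_0\|=1,\quad \langle v_0,v_i\rangle=\|v_i\|^2=y_i,\\ &\textstyle\sum_i y_i=pn,\quad Y_{ij}\ge0\ \text{ for all } i,j\in V.\end{aligned}$$
Its value is at most $\ell^*$. If $e_0,\dots,e_n$ are the unit vectors of a solution of the strengthened relaxation in [10], then $v_0=e_0$ and $v_i=(e_0-e_i)/2$ are feasible for (SDP).

Put $\bar v_i=v_i-y_iv_0$. Then
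$$s_i:=\|\bar v_i\|=\sqrt{y_i(1-y_i)}\le\tfrac12,\qquad c_{ij}:=\langle\bar v_i,\bar v_j\rangle=Y_{ij}-y_iy_j.$$
The following result is obtained by conditioning a Lasserre solution on uniformly chosen vertices.

**Lemma 1** (Raghavendra and Tan [17, Theorem 4.6 and Fact 4.3]). *For every $\eta>0$, one can find in time $n^{\mathrm{poly}(1/\eta)}$ a feasible solution of (SDP) such that $Y_{ij}\ge y_i+y_j-1$ for all $i,j$, and*
$$\sum_{i<j}w_{ij}Y_{ij}\le\ell^*+\eta,\qquad \frac1{n^2}\sum_{i,j}|c_{ij}|\le\eta.$$

**SDP-Algorithm**

1. **SDP Solving:** Compute the vectors of Lemma 1.
2. **Randomized Rounding:** Draw a standard Gaussian vector $g$ and independent standard normals $g_1,\dots,g_n$. Set
$$T_1=\{i:\langle g,\bar v_i\rangle\le s_i\Phi^{-1}(y_i)\},\qquad T_2=\Big\{i:2\langle g,\bar v_i\rangle+\sqrt{1-4s_i^2}\;g_i\le\Phi^{-1}(p)\Big\}.$$
A vertex with $s_i=0$ belongs to $T_1$ exactly when $y_i=1$.
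3. **Size Adjustment:** Bring each set to size $pn$, by deleting arbitrary vertices or by adding the outside vertices of smallest weighted degree. Output the complement of the better set. ∎

The set $T_1$ is the rounding of [17]. The set $T_2$ uses one common threshold and independent noise, in the spirit of [10, 18]. Random mixtures of threshold roundings appear in [13]. Our contribution is the analysis of this particular pair. The set $T_1$ does worse than the relaxation on an edge only when $c_{ij}<0$, and on those edges $T_2$ does better than random selection. We bound both effects in terms of the single number $c_{ij}$.

## 3 Analysis of the SDP-algorithm

In the next two lemmas, $y=\Phi(t)$ and $y'=\Phi(t')$ lie in $(0,1)$, and
$$X=4\sqrt{y(1-y)\,y'(1-y')}\in(0,1],\qquad D=e^{-(t^2+t'^2)/2}.$$

**Lemma 2** *We have*
$$D\ge\frac{4X^2}{3+X}\qquad\text{and}\qquad |t+t'|\le\sqrt{\frac\pi8}\;\Big|\ln\frac{yy'}{(1-y)(1-y')}\Big|.$$

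**Proof.** The number $4y(1-y)=1-(2y-1)^2$ is the probability that a planar standard Gaussian falls outside the square $[-|t|,|t|]^2$. In polar coordinates, with $\vartheta$ uniform on $[0,\pi/4]$,
$$4y(1-y)=e^{-t^2/2}\,\mathrm E\big[e^{-(t^2/2)\tan^2\vartheta}\big].\tag{4}$$
The integrands for $t$ and $t'$ are both non-increasing in $\vartheta$. Chebyshev's integral inequality and convexity give
$$X^2\le D\,\mathrm E\big[D^{\tan^2\vartheta}\big]\le D\big(1-(1-D)\,\mathrm E[\tan^2\vartheta]\big)\le\frac{D(3+D)}4,$$
since $\mathrm E[\tan^2\vartheta]=4/\pi-1>1/4$. This proves the first claim when $D\le X$. When $D>X$, use $4X^2/(3+X)\le X$.

Now regard $t$ as a function of $u=\ln(y/(1-y))$. It is odd, and (4) gives $0<dt/du=y(1-y)/\varphi(t)\le\sqrt{\pi/8}$. The second claim follows. ∎

The next lemma is the key estimate. Let
$$f(x)=\frac{3x}{12+32x}.$$

**Lemma 3** *Let $0<r\le1$, $c=-rX/4$ and $Y=yy'+c$. If $Y\ge\max\{0,y+y'-1\}$, then*
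$$\Gamma_{-r}(y,y')\le Y+f(4|c|).$$

**Proof.** Put $\psi=yy'-\Gamma_{-r}(y,y')$. Since $\Gamma_{-r}(y,y')-Y=|c|-\psi$, the claim is equivalent to
$$\frac{\psi}{|c|}\ge\frac{rX}{rX+3/8}.\tag{5}$$

The hypothesis says that $yy'/((1-y)(1-y'))$ lies in $[r^2,r^{-2}]$. By Lemma 2, the number $\bar t=(t+t')/2$ satisfies $\bar t^{\,2}\le\frac\pi8\ln^2(1/r)$. By (1),
$$\psi=\frac1{2\pi}\int_0^r D^{1/(1+x)}\exp\Big(-\frac{2x\,\bar t^{\,2}}{1-x^2}\Big)\frac{dx}{\sqrt{1-x^2}}.$$
We apply Jensen's inequality, using three bounds on averages over $[0,r]$.

* The average of $-\frac12\ln(1-x^2)$ is at least $r^2/6$.
* The average of $1/(1+x)$ is $\frac{\ln(1+r)}r\le\frac{6+r}{6+4r}=1-\frac\beta2$, where $\beta=\frac{3r}{3+2r}\le\frac35$.
* The average of $2x\bar t^{\,2}/(1-x^2)$ is $\frac{\bar t^{\,2}}{r}\ln\frac1{1-r^2}$. Applying $\ln(1/u)\le(1-u)/\sqrt u$ at $u=r$ and $u=1-r^2$ bounds it by
$$\tau(r):=\tfrac\pi8(1-r)^{3/2}(1+r)^{-1/2}.$$
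For $r=1$ we have $\bar t=0$, and this term is absent.

Together with the bound on $D$ in Lemma 2, these give
$$\frac\psi{|c|}\ge\frac2\pi\,e^{r^2/6-\tau(r)}\,\frac{X}{h(X)},\qquad h(X)=X^\beta\Big(\frac{3+X}4\Big)^{1-\beta/2}.\tag{6}$$

We first bound $h$. With $b=1-\beta/2$ and $u=X/(3+X)\le1/4$,
$$\frac{X^2h''(X)}{h(X)}=-\beta(1-\beta)+2\beta bu-b(1-b)u^2\le\beta\Big(\frac{3\beta}4-\frac12\Big)<0.$$
Thus $h$ is concave on $(0,1]$. Moreover $h(1)=1$, and
$$h'(1)=\frac{6+25r}{8(3+2r)}\ge\frac r{r+3/8},$$
because $9r^2-\frac{69}8r+\frac94$ has negative discriminant. The tangent at $X=1$ therefore gives
$$h(X)\le\frac{rX+3/8}{r+3/8}.$$
By (6), inequality (5) will follow from
$$F(r)+\tau(r)\le\ln\frac2\pi=-0.4515\ldots,\qquad F(r):=\ln\frac r{r+3/8}-\frac{r^2}6.\tag{7}$$

The function $F$ is concave. The function $\tau$ is convex, being a product of non-negative decreasing convex functions. Replacing $F$ by a tangent line gives a convex upper bound on $F+\tau$, which need only be checked at the ends of an interval. The values below are rounded up.

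| Interval | Tangent point | Left end | Right end |
|---|---|---|---|
| $[0,0.6]$ | $0.5$ | $-0.553$ | $-0.453$ |
| $[0.6,0.8]$ | $0.7$ | $-0.458$ | $-0.457$ |
| $[0.8,1]$ | $0.9$ | $-0.459$ | $-0.480$ |

This proves (7). ∎

For $0<p\le1/3$ and $0\le\theta\le3/4$, define
$$A(p,\theta)=\max_{0\le r\le1}\big\{\theta f(r)+(1-\theta)\Gamma_{-r}(p)\big\},\qquad R(\sigma)=1-\min_{0\le\theta\le3/4}A(p,\theta).$$

**Lemma 4** *Let $p\le1/3$, $\theta\le3/4$ and $A=A(p,\theta)$. For all $i\ne j$, the sets of Step 2 satisfy*
$$\theta\Pr\{i,j\in T_1\}+(1-\theta)\Pr\{i,j\in T_2\}\le A+(1-A)Y_{ij}.$$

**Proof.** Write $P$ for the left side, $c=c_{ij}$ and $Y=Y_{ij}$. Since $f\le3/44$ on $[0,1]$ and $\Gamma_{-r}(p)\le p^2$, we have $(1-\theta)p^2\le A\le1/9$. In particular $\theta\le1-A$. The two probabilities are $\Gamma_{c/(s_is_j)}(y_i,y_j)$ and $\Gamma_{4c}(p)$. If $s_is_j=0$, then $c=0$ and the first probability is $y_iy_j$.

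If $c<0$, Lemma 3 gives
$$P\le\theta Y+\theta f(4|c|)+(1-\theta)\Gamma_{-4|c|}(p)\le(1-A)Y+A.$$

If $c\ge0$, then (3) bounds the two probabilities by $Y$ and $p^2+4cp(1-p)$. As $Y\ge c$,
$$P-(1-A)Y\le(1-\theta)\big(p^2+4cp(1-p)\big)-(1-A-\theta)c.$$
The right side is linear in $c\in[0,1/4]$. At $c=0$ it equals $(1-\theta)p^2\le A$. At $c=1/4$ it equals $(1-\theta)(p-\frac14)+\frac A4$. This is also at most $A$, because $p-\frac14\le\frac34p^2$ for $p\le\frac13$. ∎

**Theorem 1** *For $2/3\le\sigma<1$ and every $\epsilon>0$, weighted MVC has a randomized algorithm with ratio $R(\sigma)-\epsilon$ and running time $n^{\mathrm{poly}(1/\epsilon)}$.*

**Proof.** If $n<1/\eta$, use exhaustive search. Otherwise run the SDP-Algorithm. Both $T_1$ and $T_2$ have expected size $pn$. For either set, (3) shows that the indicators of distinct vertices $i,j$ have covariance at most $|c_{ij}|$. Hence the relative size of either set has variance at most $\eta+1/n\le2\eta$.

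Deleting vertices does not increase $\ell$. If a set is short by $d$ vertices, there are at least $k$ vertices outside it, and their weighted degrees sum to at most $2$. Step 3 then increases $\ell$ by at most $2d/k\le3d/n$, which is at most $3\sqrt{2\eta}$ in expectation.

The better set is at least as good as the $\theta$-mixture of the two. Summing Lemma 4 over the edges with the best $\theta$, we find that the expected covered weight is at least $R(\sigma)w^*-\eta-3\sqrt{2\eta}$. Since $w^*\ge8/9$, it suffices to take $\eta$ to be a small multiple of $\epsilon^2$. ∎

We now evaluate $R$. For $p\le1/3$, the function $r\mapsto\Gamma_{-r}(p)$ is convex on $[0,1]$. Indeed, with $t=\Phi^{-1}(p)$, formula (1) gives the derivative $-e^{-t^2/(1-r)}/(2\pi\sqrt{1-r^2})$. This is increasing because
$$t^2>0.18>3-2\sqrt2\ge\frac{r(1-r)}{1+r}.$$
So $\Gamma_{-r}(p)$ lies below its three chords through $r=0,\frac14,\frac12,1$, where $\Gamma_0(p)=p^2$ and $\Gamma_{-1}(p)=0$. For a chord $a-br$, maximizing over $r$ gives
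$$\theta f(r)+(1-\theta)(a-br)\le(1-\theta)a+\frac3{32}\Big(\sqrt\theta-2\sqrt{(1-\theta)b}\Big)^2.\tag{8}$$

Each lower bound on $R$ in Table 1 comes from three applications of (8) to the listed numbers. The values of $\Gamma$ come from (2) and are rounded up. The last column is the UGC upper bound $1-\Gamma_{-p/(1-p)}(p)$ of [5, Theorem 3.3].

| $\sigma$ | $\Gamma_{-1/4}(p)$ | $\Gamma_{-1/2}(p)$ | $\theta$ | Previous ratio | $R(\sigma)\ge$ | Upper bound |
|---|---|---|---|---|---|---|
| 2/3 | 0.0787 | 0.0468 | 0.70 | 0.9401 | **0.9482** | 0.9533 |
| 0.70 | 0.0607 | 0.0331 | 0.65 | 0.9401 | **0.9530** | 0.9593 |
| 0.75 | 0.0387 | 0.0181 | 0.53 | 0.9401 | **0.9616** | 0.9687 |
| 0.80 | 0.0222 | 0.0085 | 0.40 | 0.9600 | **0.9714** | 0.9779 |
| 0.85 | 0.0108 | 0.0032 | 0.23 | 0.9775 | **0.9817** | 0.9862 |
| 0.90 | 0.0039 | 0.0008 | 0.11 | 0.9900 | **0.9909** | 0.9932 |

Table 1: Guarantees of the SDP-Algorithm for $k\ge2n/3$.

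**Corollary 1** *For every $\sigma\in[2/3,1)$,*
$$R(\sigma)\ge\max\Big\{0.9482,\ 1-\frac{p^2}{1+4p^2}\Big\}>\max\{0.9402,\ 1-p^2\}.$$

**Proof.** Since $\Gamma_{-r}(p)$ is non-decreasing in $p$, we have $R(\sigma)\ge R(2/3)\ge0.9482$. For the other bound, use $f(r)\le r/4$ and $\Gamma_{-r}(p)\le p^2(1-r)$, and take $\theta=4p^2/(1+4p^2)$. ∎

## 4 An algorithm for k close to n

Taking $r=0$ and $r=1$ in the definition of $A$ shows that $R(\sigma)=1-p^2+O(p^4)$. We now gain a further factor of order $\ln^2(1/p)$ in the last term.

We apply a Gaussian threshold to the normalized SDP vectors, as in the coloring and independent set algorithms of [2, 11]. We then compare $\ell(T)$ with $|T|^2$, as in the Motzkin–Straus theorem [15]. Here fluctuations of $|T|$ help, because they increase $\mathrm E|T|^2$. The component of the vectors along $v_0$ forces such fluctuations.

Let $0<p<1/2$, and fix a parameter $z\in(2p,1)$.

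**High-Density Algorithm**

1. **SDP Solving:** Solve (SDP). If $y_i\ge p^2/z$, put $u_i=v_i/\sqrt{y_i}$. Otherwise let $u_i$ be a new unit vector, orthogonal to all other vectors.

   Repeat the next two steps, and output the complement of the best set of size $pn$ found (an arbitrary solution if there is none).
2. **Randomized Rounding:** Draw a standard Gaussian vector $g$, and set $T=\{i:\langle g,u_i\rangle\le\Phi^{-1}(z)\}$.
3. **Vertex Deletion:** If $|T|<pn$, discard $T$. Otherwise repeatedly delete a vertex of largest weighted degree inside the current set, until $pn$ vertices remain. ∎

Define
$$\kappa(z)=\inf_{0<r\le1}\frac{\Gamma_r(z)-z^2}{r^2},\qquad \gamma=\gamma(p,z)=\frac{\kappa(z)\,p^2(z-2p)}{z^3}.$$
Both are positive by (2).

**Lemma 5** *Let $T$ be the set of Step 2, and let $\zeta=|T|/n$. Then*
$$\mathrm E[\ell(T)]\le z^2\Big(1+\frac{(1-z)\ell^*}{p^2}\Big),\qquad \mathrm E\big[\zeta^2\mathbf 1_{\{\zeta\ge p\}}\big]\ge z^2(1+\gamma).$$

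**Proof.** Put $r_{ij}=\langle u_i,u_j\rangle\in[0,1]$. For $i\ne j$ we have $r_{ij}\le zY_{ij}/p^2$. By (3),
$$\Pr\{i,j\in T\}=\Gamma_{r_{ij}}(z)\le z^2+\frac{z^2(1-z)Y_{ij}}{p^2}.$$
Summing over the edges proves the first inequality.

Let $M=\frac1n\sum_iu_iu_i^{\mathsf T}$. The vertices with $y_i<p^2/z$ contribute at most $p^2/z$ to the average of the $y_i$, so $v_0^{\mathsf T}Mv_0\ge p-p^2/z$. Therefore
$$\mathrm{Var}\,\zeta=\frac1{n^2}\sum_{i,j}\big(\Gamma_{r_{ij}}(z)-z^2\big)\ge\frac{\kappa(z)}{n^2}\sum_{i,j}r_{ij}^2=\kappa(z)\|M\|_F^2\ge\kappa(z)\frac{p^2(z-p)^2}{z^2}.$$
Since $\mathrm E\zeta=z$, Chebyshev's inequality gives $\Pr\{\zeta<p\}\le\mathrm{Var}\,\zeta/(z-p)^2$. Hence
$$\mathrm E\big[\zeta^2\mathbf 1_{\{\zeta\ge p\}}\big]\ge z^2+\mathrm{Var}\,\zeta-p^2\Pr\{\zeta<p\}\ge z^2+\frac{z(z-2p)}{(z-p)^2}\,\mathrm{Var}\,\zeta\ge z^2(1+\gamma).\qquad∎$$

**Theorem 2** *Let $0<p<1/2$, $2p<z<1$ and $\epsilon>0$. With $\mathrm{poly}(1/(\epsilon z))$ repetitions, the High-Density Algorithm has ratio at least*
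$$1-\frac{p^2}{1+\gamma(p,z)}-\epsilon.$$

**Proof.** A deletion from a set of $m\ge2$ vertices multiplies $\ell$ by at most $1-2/m\le((m-1)/m)^2$. So, when $\zeta\ge p$, Step 3 returns a set $\tilde T$ with $\ell(\tilde T)\le p^2\ell(T)/\zeta^2$.

Assume $\epsilon\le1/2$. Put $B=(p^2+(1-z)\ell^*)/(1+\gamma)\le2p^2\le1/2$, and consider
$$Z=(B+\epsilon)\,\zeta^2\mathbf 1_{\{\zeta\ge p\}}-p^2\ell(T).$$
Lemma 5 gives $\mathrm EZ\ge\epsilon z^2$, and clearly $Z\le1$. Thus $\Pr\{Z>0\}\ge\epsilon z^2$. If $Z>0$, then $\zeta\ge p$ and $\ell(\tilde T)<B+\epsilon$. With probability at least $1-\epsilon$, this happens within $\lceil\ln(1/\epsilon)/(\epsilon z^2)\rceil$ repetitions.

Finally, let $\alpha=1-p^2/(1+\gamma)$. Since $\alpha\ge1-p^2\ge1-z$, we have $1-B\ge\alpha(1-\ell^*)=\alpha w^*$. As $w^*\ge3/4$, rescaling $\epsilon$ completes the proof. ∎

## 5 Hardness of MVC

We start from the following result of Austrin, Khot and Safra [4]. It is the case $\rho=-q/(1-q)$ of [5, Theorem 3.1], with vertex weights removed by the usual duplication (see [5, Section 3.2]).

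**Lemma 6** *Assume the UGC. Fix a rational $q\in(0,1/2)$ and $\epsilon>0$, and let $r=q/(1-q)$. Given a graph $H$ with $N$ vertices and total edge weight $1$, it is NP-hard to distinguish the following cases.*

(a) *Some set of $qN$ vertices spans weight at most $\epsilon$.*

(b) *For every $z$, each set of $zN$ vertices spans weight at least $\Gamma_{-r}(z)-\epsilon$.*

The upper bound in Table 1 takes $q=p$ and uses $H$ itself. We take $q>p$ and place $H$ inside a larger graph whose other edges have nearly uniform weights. This requires one more property of $\Gamma$.

**Lemma 7** *For $0<r<1$, the function $\Gamma_{-r}(z)$ is convex in $z$, and $\Gamma_{-r}(z)/z^2$ is non-decreasing on $(0,1/2]$.*

**Proof.** Let $t=\Phi^{-1}(z)$ and $\mu=\sqrt{(1+r)/(1-r)}>1$. Then $\frac d{dz}\Gamma_{-r}(z)=2\Phi(\mu t)$, which is increasing. The function $m=\varphi/\Phi$ is positive and decreasing, so for $t\le0$,
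$$\frac d{dt}\ln\frac{\Phi(\mu t)}{\Phi(t)}=\mu\,m(\mu t)-m(t)\ge0.$$
Thus $Q(z)=\Gamma_{-r}'(z)/z$ is non-decreasing on $(0,1/2]$. So is $\Gamma_{-r}(z)/z^2=\int_0^1uQ(uz)\,du$. ∎

**Theorem 3** *Assume the UGC. Let $0<p<q<1/2$ and $0<\lambda<1$ be rational, and put*
$$r=\frac q{1-q},\qquad a=\frac pq,\qquad K=\frac{(\lambda p)^2}{\Gamma_{-r}(\lambda p)}.$$
*It is NP-hard to approximate weighted MVC with $k=(1-p)n$ within any constant factor larger than*
$$1-\frac{p^2}{1+a^2(K-1+\lambda)}.$$

**Proof.** Take $H$ from Lemma 6. By the convexity in Lemma 7, taking disjoint copies and renormalizing preserves both cases. So we may assume that $N$ is large and that $n=N/a$ and $pn$ are integers. Add a set $U$ of $(1-a)n$ new vertices. With $\delta=\lambda a/(1-\lambda a)$, assign weights as follows.

* Spread weight $(1-a)^2$ evenly over the pairs inside $U$.
* Spread weight $(2+\delta)a(1-a)$ evenly over the pairs between $U$ and $H$.
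* Multiply the weights of $H$ by $Ka^2$.

Rounding $K$ up to a nearby rational does not affect the argument. We leave these weights unnormalized. Their total is
$$W=1+(K-1)a^2+\delta a(1-a)\le1+a^2(K-1+\lambda).$$

In case (a), a set of $qN=pn$ vertices spans weight at most $K\epsilon$. Its complement covers at least $W-K\epsilon$.

In case (b), let $T$ be any set of $pn$ vertices, and suppose that $zN=\xi n$ of them lie in $H$. Then $\xi=az$ and $z\le q<1/2$. Up to an error $K\epsilon+O(1/n)$, the weight inside $T$ is at least
$$(p-\xi)^2+(2+\delta)\xi(p-\xi)+Ka^2\Gamma_{-r}(z)=p^2+\delta\xi(p-\xi)+Ka^2\Gamma_{-r}(z)-\xi^2.$$
If $z\ge\lambda p$, Lemma 7 gives $Ka^2\Gamma_{-r}(z)\ge a^2z^2=\xi^2$. If $z<\lambda p$, then $\xi<\lambda ap$, so $\delta(p-\xi)\ge\lambda ap\ge\xi$. In both cases the displayed quantity is at least $p^2$.

Hence in case (b) every solution covers at most $W-p^2+K\epsilon+O(1/n)$. Taking $\epsilon$ small and $n$ large proves the theorem. ∎

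## 6 The threshold as k/n tends to one

For rational $\sigma$, let $\alpha^*(\sigma)$ be the supremum of the ratios of randomized polynomial time algorithms for weighted MVC with $k=\sigma n$. Let $x_0=1.593\ldots$ minimize $(e^x-1)/x^2$ over $x>0$, so that $C=4(e^{x_0}-1)/x_0^2$.

**Theorem 4** *As $p=1-\sigma\to0$ through rational values,*
$$\alpha^*(\sigma)\ge1-p^2+(C-o(1))\,p^4\ln^2(1/p).$$
*If the UGC holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then*
$$\alpha^*(\sigma)=1-p^2+(C+o(1))\,p^4\ln^2(1/p).$$

**Proof.** Put $L=\ln(1/p)$. We use the estimate $\Phi(t)\sim\varphi(t)/|t|$ as $t\to-\infty$.

For the lower bound, apply Theorem 2 with $z=pL$. Then $t=\Phi^{-1}(z)$ satisfies $t^2\sim2L$. For each fixed $m$ we have $a_m(z)^2\sim z^2t^{2m}/m!$. For $r>0$, all terms in the expansion (2) of $\Gamma_r(z)$ are non-negative. Hence, for fixed $J$ and uniformly in $r\in(0,1]$,
$$\frac{\Gamma_r(z)-z^2}{r^2}\ge(1-o(1))\,z^2t^4\sum_{m=1}^J\frac{x^{m-2}}{m!},\qquad x=rt^2.$$
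For $J\ge3$ the sum is at least $1/x+x/6$, and at $x=1$ it is less than $2$. Its minimum over $x>0$ is therefore attained in $[1/2,12]$. On that interval it converges uniformly to $(e^x-1)/x^2$ as $J\to\infty$. It follows that $\kappa(z)\ge(C-o(1))z^2L^2$, and so
$$\gamma=\Big(1-\frac2L\Big)\frac{p^2\kappa(z)}{z^2}\ge(C-o(1))p^2L^2.$$
Since $pL\to0$, Theorem 2 gives the lower bound.

For the upper bound, apply Theorem 3 with rationals $\lambda\sim1/L$ and $q\sim x_0/(2L)$. Now let $t=\Phi^{-1}(\lambda p)$, so that $t^2\sim2L$ and $rt^2\to x_0$. Conditioning on one of the two normal variables,
$$\Gamma_{-r}(\lambda p)=\int_{-\infty}^t\varphi(u)\,\Phi\Big(\frac{t+ru}{\sqrt{1-r^2}}\Big)du\ge\big(\Phi(t)-\Phi(t-1)\big)\,\Phi\Big(\frac{t+r(t-1)}{\sqrt{1-r^2}}\Big).$$
The first factor is $(1-o(1))\lambda p$. The argument of the second is $t+(x_0+o(1))/t$, so that factor is $(e^{-x_0}+o(1))\lambda p$. Thus $K\le e^{x_0}+o(1)$, and
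$$a^2(K-1+\lambda)\le(1+o(1))\,\frac{4p^2L^2}{x_0^2}\,(e^{x_0}-1)=(C+o(1))p^2L^2.$$
Theorem 3 and the inequality $1/(1+u)\ge1-u$ give the upper bound. ∎
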